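# A Short Proof of Weight Convergence and Robust Stability for Recurrent Kernel Online Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give an elementary proof of the weight convergence and robust stability result of Song, Zhao, Fan, and Wang for the robust recurrent kernel online learning (RRKOL) algorithm. A single inequality shows that the weight increments are absolutely summable. This yields convergence of the weight vector and $L_2$ stability on the steps at which learning takes place. The $L_\infty$ stability follows from the sparsification rule, because every output is fed back as an input and every input lies near a kernel center. The Neumann series, the conic sector theorem, and the exponential weighting of the original proof are not needed, and the hypothesis on the disturbance is weakened.

*Index Terms*—Coherence criterion, dead zone, recurrent kernel learning, robust stability, weight convergence.

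## I. INTRODUCTION

Online kernel methods control their size by accepting a sample as a new center only when it differs enough from the stored ones [2], [3]. Such filters can also be given output feedback [1], [5] and trained by real-time recurrent learning (RTRL) [4]. The analysis must then deal with a weight vector of changing length and with inputs that depend on earlier weights.

Song *et al.* [1] designed the RRKOL algorithm for this setting. Their main result has three parts.

1. The weights converge if the equivalent disturbance is in $L_2$ and below a design level [1, Prop. 2].
2. An $L_2$ disturbance gives an $L_2$ normalized error [1, Prop. 4].
3. An $L_\infty$ disturbance gives $L_\infty$ errors [1, Prop. 5].

Their proof bounds the inverse Gram matrix by a Neumann series and derives a Lyapunov inequality. It then applies a conic sector theorem to normalized and to exponentially weighted signals, as in robust adaptive control [6]. We know of no other proof for this algorithm.

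The three parts are proved below as Propositions 2, 3, and 4, without using any outside result. In the second part, the sum runs over the steps with nonzero learning rate, as it does in the proof in [1]. Section IV shows that the statement would otherwise be false.

The closest general arguments concern linear filters. Expanding the squared weight error is standard for dead zone and set-membership algorithms [8, Sec. 10.4], [9, Sec. 3.3]. The use of a margin between the dead zone and the noise to obtain finitely many corrections goes back to Yakubovich [7]. Counting corrections, however, requires a lower bound on the step size, which for RRKOL depends on the recurrent term and on the normalization. We bound the length of the path instead. This idea comes from Raik's theorem on Fejér monotone sequences (see [10]), and here it needs no lower bound on the step size. For the third part, we reverse the observation of Richard *et al.* [3] that bounded inputs give a finite dictionary. We have not seen the converse used to prove stability of a recurrent filter.

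## II. NETWORK MODEL AND LEARNING ALGORITHM

### A. Recurrent Kernel Network and Sparsification

At time $t\ge1$, the network receives $l\ge0$ external inputs and $d\ge1$ of its own past outputs,

$$x_t=[u_t,\dots,u_{t-l+1},\,y_{t-1},\dots,y_{t-d}]^T\in\mathbb R^n, \tag{1}$$

with arbitrary initial values. The kernel is $k(x,c)=\exp(-\|x-c\|^2/2\sigma^2)$, where $\|\cdot\|$ is the Euclidean norm.

Fix $\mu_0\in(0,1)$. The first center is $c_1=x_1$. A later input $x_t$ becomes a center if $k(x_t,c_i)\le\mu_0$ for all existing centers, that is, if its distance from each of them is at least $r=\sigma\sqrt{2\ln(1/\mu_0)}$. Let $m_t$ be the number of centers after this test. Whether or not $x_t$ is accepted,

$$\min_{i\le m_t}\|x_t-c_i\|<r. \tag{2}$$

A new center starts with weight zero. We therefore pad all vectors with zeros, so that adding a center leaves the row vector $\alpha_t$ of weights unchanged. The output is

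$$y_t=\alpha_tK_t,\qquad K_t=[k(x_t,c_1),\dots,k(x_t,c_{m_t}),0,\dots]^T. \tag{3}$$

### B. Error Model and Update Rule

*1) Ideal Model:* The ideal output is $y_t^*=\sum_{i=1}^{m^*}\alpha_i^*k(x_t,c_i^*)$. The measured error is $e_t=y_t^*-y_t+\varepsilon_t^0$, where $\varepsilon_t^0$ is an external disturbance. As in [1, Sec. III-A], where it is needed to define the weight error, we assume

$$m_t\le m^*\quad\text{for all }t. \tag{4}$$

Remark 3 shows how to dispense with this assumption. The entries of $K_t$ lie in $[0,1]$, so with $M=m^*$,

$$\|K_t\|^2\le\|K_t\|_1\le M. \tag{5}$$

The error splits as

$$e_t=\varepsilon_t-e_t^\alpha,\qquad e_t^\alpha=(\alpha_t-\alpha^*)K_t,\qquad \varepsilon_t=y_t^*-\alpha^*K_t+\varepsilon_t^0. \tag{6}$$

Here $\varepsilon_t$ is the equivalent disturbance of [1]. It includes the effect of misplaced and missing centers.

*2) RRKOL Update:* The weights follow

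$$\alpha_{t+1}=\alpha_t+\frac{\eta_t}{\rho_t}\,e_t\left(K_t^T+\lambda_tA_tK_tK_t^T\right). \tag{7}$$

The RTRL term, formed from $\partial y_s/\partial\alpha_s=K_s^T$ with $K_s=0$ for $s\le0$, is

$$A_t=\sum_{j=1}^d\Big(\alpha_t\frac{\partial K_t}{\partial y_{t-j}}\Big)K_{t-j}^T. \tag{8}$$

The scalar $\lambda_t$ is zero if $(m_t-1)\mu_0\ge1$. Otherwise,

$$\lambda_t=\frac1{\lambda_0+\Gamma_t},\qquad \Gamma_t=\frac{\|K_t\|_1\|G_t\|_{1,1}\|A_t\|_1}{1-(m_t-1)\mu_0}, \tag{9}$$

where $\lambda_0>0$ is a constant and $\|G_t\|_{1,1}$ is the largest column sum of the Gram matrix of the centers. For positive constants $\eta,\nu,\bar\rho,\rho_0$, put

$$g_t=1+\lambda_tA_tK_t,\qquad \rho_t=\nu\rho_{t-1}+\max\{\bar\rho,\ \eta g_t\|K_t\|^2\},\qquad \pi_t=\frac{\eta g_t\|K_t\|^2}{\rho_t}. \tag{10}$$

Note that $\pi_t<1$. Given a design level $\varepsilon_m>0$, the learning rate is

$$\eta_t=\begin{cases}\eta,&|e_t|\ge\varepsilon_m/\sqrt{\gamma_t},\\[2pt] 0,&\text{otherwise.}\end{cases} \tag{11}$$

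The *fixed* dead zone of [1] takes $\gamma_t=\gamma$, a constant with $0<\gamma<1-\pi_t$ for all $t$. The *variable* dead zone takes $\gamma_t=1-\pi_t$. We treat both, and call a step *active* if $\eta_t=\eta$.

*Remark 1:* Displays (20) and (23) are corrupted in our copy of [1]. Equations (9) and (10) give them in the forms that the calculations [1, (37), (41)] call for. The convergence proof uses them only through $g_t>0$, $\rho_t>0$, and $0<\gamma_t\le1-\pi_t$. It also does not matter whether $\Gamma_t$ is evaluated before or after a center is added, since the new entry of $A_t$ is zero.

## III. ANALYSIS OF WEIGHT CONVERGENCE AND ROBUST STABILITY

### A. Scalar Form of the Update and Weight Convergence

Since $A_tK_t$ is a number, the recurrent term only rescales the feedforward step. Indeed, (7) reads

$$\alpha_{t+1}=\alpha_t+h_tK_t^T,\qquad h_t=\frac{\eta_tg_te_t}{\rho_t}. \tag{12}$$

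**Proposition 1:** For every $t$,

$$0<\frac{\lambda_0}{\lambda_0+|A_tK_t|}\le g_t<2. \tag{13}$$

*Proof:* If $\lambda_t=0$, then $g_t=1$. Otherwise, $\|G_t\|_{1,1}\ge1$ and the denominator of $\Gamma_t$ lies in $(0,1]$. Hence $\Gamma_t\ge|A_tK_t|$, and $|g_t-1|\le|A_tK_t|/(\lambda_0+|A_tK_t|)$. ∎

In particular, an admissible constant $\gamma$ can be chosen in advance. With $b=\nu\min\{\rho_0,\bar\rho\}$, we have $\rho_t\ge b+\eta g_t\|K_t\|^2$, and so $1-\pi_t>b/(b+2\eta M)$.

Define the tolerated disturbance level by

$$\theta=\frac{1+\gamma}{2\sqrt\gamma}\,\varepsilon_m>\varepsilon_m\quad\text{(fixed zone)},\qquad \theta=\varepsilon_m\quad\text{(variable zone)}.$$

Since $1-\pi_t\ge\gamma_t$ and $1+\gamma_t\ge2\sqrt{\gamma_t}$, every active step satisfies

$$\Big(1-\frac{\pi_t}2\Big)|e_t|\ \ge\ \frac{1+\gamma_t}{2\sqrt{\gamma_t}}\,\varepsilon_m\ \ge\ \theta. \tag{14}$$

Our hypothesis is that, for some $T$ and $\delta$,

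$$|\varepsilon_t|\le\delta<\theta\quad\text{for all }t\ge T. \tag{15}$$

This holds for every $L_2$ disturbance, because such a disturbance tends to zero. It is therefore weaker than the hypotheses of [1, Props. 2 and 4]. For the fixed zone, it also holds for every persistent disturbance with $|\varepsilon_t|\le\varepsilon_m$.

**Proposition 2:** Assume (15), and let $V_t=\|\alpha_t-\alpha^*\|^2$. Then $\alpha_t$ converges to a constant vector. Moreover,

$$\sum_{t\ge T}|h_t|\le\frac{V_T}{2(\theta-\delta)}, \tag{16}$$

and for $t\ge T$,

$$|e_t^\alpha|\le\sqrt{MV_T},\qquad |e_t|\le\delta+\sqrt{MV_T}. \tag{17}$$

*Proof:* On an active step $t\ge T$, the number $h_t$ has the sign of $e_t$, and $h_t\|K_t\|^2=\pi_te_t$. By (12), (6), and (14),

$$\begin{aligned}V_t-V_{t+1}&=-2h_te_t^\alpha-h_t^2\|K_t\|^2\\&=2h_t\Big[\Big(1-\frac{\pi_t}2\Big)e_t-\varepsilon_t\Big]\ \ge\ 2(\theta-\delta)|h_t|.\end{aligned} \tag{18}$$

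On an inactive step, both sides vanish. Summing (18) gives (16). Since $\|\alpha_{t+1}-\alpha_t\|_1\le M|h_t|$, the increments are absolutely summable and $\alpha_t$ converges. Finally, (17) follows from $V_t\le V_T$, (5), and (6). ∎

*Remark 2:* The bracket in (18) compares the disturbance with the error at the midpoint of the step, which is $(1-\pi_t/2)e_t$. In [1], the product $e_t\varepsilon_t$ is instead replaced by squares, and the conclusion reached is that the weight error norm does not increase. That alone does not give the weights a limit. Keeping the estimate linear in $|h_t|$ supplies the limit, and also the $L_2$ bound below.

### B. Direct $L_2$ and $L_\infty$ Analysis

**Proposition 3:** Assume (15), as is the case when $\varepsilon\in L_2$. Then

$$\sum_{t\ \mathrm{active}}\frac{e_t^2+(e_t^\alpha)^2}{\rho_t}<\infty. \tag{19}$$

If $\nu<1$, only finitely many steps are active. The weights are then eventually constant, and the error eventually stays inside the dead zone.

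*Proof:* By Proposition 2, $\|\alpha_t\|_1$ and $e_t$ are bounded. Each first partial derivative of the Gaussian kernel has modulus at most $1/\sigma$, and $0\le K_{t-j}^TK_t\le M$. Thus (8) gives $|A_tK_t|\le dM\|\alpha_t\|_1/\sigma$, and (13) gives $g:=\inf_tg_t>0$. By (12) and (16),

$$\sum_{t\ \mathrm{active}}\frac{e_t^2}{\rho_t}=\sum_t\frac{|e_t|\,|h_t|}{\eta g_t}\le\frac{\sup_t|e_t|}{\eta g}\sum_t|h_t|<\infty.$$

On active steps with $t\ge T$, we have $|e_t|\ge\theta>|\varepsilon_t|$, so $|e_t^\alpha|\le2|e_t|$. This proves (19).

If $\nu<1$, then $\rho_t$ is bounded by (5), (10), and (13). Each active step has $|h_t|\ge\eta g\theta/\sup_s\rho_s>0$, and (16) allows only finitely many such steps. ∎

The last part of the result places no restriction on the size of the disturbance.

**Proposition 4:** If $\varepsilon\in L_\infty$, then $e_t$, $e_t^\alpha$, $e_t/\sqrt{\rho_t}$, and $e_t^\alpha/\sqrt{\rho_t}$ all belong to $L_\infty$.

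*Proof:* By (4), only finitely many centers are ever stored. Let $C$ be the largest of their norms. The output $y_t$ is a coordinate of $x_{t+1}$, so (2) gives $|y_t|\le C+r$. Therefore,

$$|e_t^\alpha|=|y_t-\alpha^*K_t|\le C+r+\|\alpha^*\|_1.$$

The other claims follow from $e_t=\varepsilon_t-e_t^\alpha$ and $\rho_t\ge\bar\rho$. ∎

*Remark 3:* The $L_\infty$ proof in [1] uses both the dictionary bound (4) and, through the Lyapunov inequality, a restriction on the size of the disturbance. Either assumption is enough by itself. Proposition 4 uses only (4), and its bound depends on the centers that are selected. Under (15), we have the explicit bound (17), and (4) can be dropped as follows.

Propositions 1–3 and the choice of $\gamma$ use (4) only through (5). The open balls of radius $r/2$ about the centers are disjoint. Comparing volumes shows that at most $(1+2j/r)^n$ centers lie within distance $j$ of any point. Thus (5) holds for a dictionary of any size with

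$$M=\sum_{j\ge1}(1+2j/r)^n\exp\!\big(-(j-1)^2/2\sigma^2\big)<\infty.$$

With vectors regarded as elements of $\ell_1$, the proofs of Propositions 1–3 are unchanged. If the external input is also bounded, then (17) bounds $y_t=e_t^\alpha+\alpha^*K_t$, and hence $x_t$. Finiteness of the dictionary then follows from the same count, as in [3]. We make no claim when both (4) and (15) fail.

## IV. EXAMPLE

The following exact trajectory shows that (19) cannot be extended to inactive steps. Let the external input, the external disturbance, the initial outputs, and $\alpha_1$ all be zero. Take $\nu<1$, $m^*=1$, $c_1^*=0$, and $\alpha^*=\varepsilon_m/2$.

By induction, $x_t=0$, $K_t=1$, $\alpha_t=0$, and $e_t=\varepsilon_m/2$ for all $t$, because this error lies inside either dead zone. The equivalent disturbance is identically zero and $\rho_t$ is bounded. Nevertheless, $\sum_te_t^2/\rho_t$ diverges when taken over all steps.

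The restriction to $\eta_t\ne0$ made in the proof of [1, Prop. 4] is therefore a necessary part of that statement. The example also shows that the limit of the weights need not be $\alpha^*$.

## V. CONCLUSION

The RRKOL update is a positively rescaled feedforward step, and its dead zone makes the squared weight error fall by at least a fixed multiple of the step length. Weight convergence and $L_2$ stability follow by summation. The $L_\infty$ stability follows either from the same inequality or, for any bounded disturbance, from output feedback into a finite dictionary.
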